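# Conditionally Tight Approximation Bounds for Sample-Average Graph Scan Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadena, Basak, Vullikanti and Deng (2018) handle uncertain network data by seeking a connected set of at most $k$ nodes with the largest average Berk–Jones score over sampled replicates. Their fixed parameter tractable (FPT) algorithm AGGREGATESAA discards all correlations between nodes. We show that, under standard hardness assumptions, its worst-case ratio is nevertheless essentially optimal. The ratio is at most $k$. At every fixed rational significance level, and even on series–parallel graphs, no deterministic FPT algorithm has ratio $k^{1-\epsilon}$ unless FPT = W[1]. No FPT algorithm has ratio $o(k)$ under the Strongish Planted Clique Hypothesis. The same statements hold for their data-dependent factor $R$, in the regime where the signal approaches the null level. If every node is significant at least at the null rate, we give an FPT algorithm with ratio $O(\sqrt{\min(k,R)})$ and show that it is optimal in the same two senses.

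## 1 Introduction

Scan statistics locate an anomaly in a network by maximizing a score over connected sets of nodes. For a single data set, the best set of at most $k$ nodes can be found in time $2^{O(k)}\mathrm{poly}(n)$ (Cadena, Chen, and Vullikanti 2017). For uncertain data, Cadena et al. (2018) introduced the sample average approximation (SAA), which averages the score over $N$ replicates. Their algorithm AGGREGATESAA adds up the replicates and solves the resulting deterministic problem. Their Theorem 1 bounds its loss by a factor $R$ that depends on how far the average rate of significant nodes exceeds the significance level $\alpha$.

This method never looks at which nodes are significant together, so one would expect a better algorithm to exist. We determine how much better it can be. Our contributions are as follows.

- **Limits on improving AGGREGATESAA.** For fixed $\alpha$, its ratios $k$ and $R$ cannot be reduced to $k^{1-\epsilon}$ or $R^{1-\epsilon}$ in deterministic FPT time unless FPT = W[1]. Under the Strongish Planted Clique Hypothesis, even $o(k)$ and $o(R)$ are impossible. The bounds in $k$ extend to the Kulldorff statistic.
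- **A quadratic improvement for elevated clusters.** Suppose an optimal cluster has average rate at least $\alpha$. AGGREGATESAA can still lose a factor $k/2$, but a simple modification loses only $O(\sqrt k)$. Under the same two assumptions, the square root is optimal.
- **A correction.** The factor $R$ needs a stronger hypothesis than the one printed in (Cadena et al. 2018). We give a counterexample and a corrected statement.

## 2 Preliminaries

Let $G=(V,E)$ have $n$ nodes. We fix a rational level $\alpha\in(0,1)$, and hidden constants may depend on it. Logarithms are natural. In replicate $i\in\{1,\dots,N\}$, node $v$ has weight $w_i(v)=1$ if its p-value is at most $\alpha$ (it is *significant*), and weight $0$ otherwise. Write
$$W_i(S)=\sum_{v\in S}w_i(v),\qquad D_i(S)=W_i(S)-\alpha|S|.$$
We call $D_i(S)$ the *surplus* of $S$. The Berk–Jones score at level $\alpha$ is $F_i(S)=|S|\,\varphi(W_i(S)/|S|)$, where $\varphi(x)=0$ for $x\le\alpha$ and
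$$\varphi(x)=x\log\frac x\alpha+(1-x)\log\frac{1-x}{1-\alpha}\qquad\text{for }x>\alpha .$$
The statistic is often also maximized over levels up to some $\alpha_{max}$. Our hard instances can use only the p-values $\alpha=\alpha_{max}$ and $1$, so the lower bounds cover that version too.

The function $\varphi$ is convex and nondecreasing. Put $\lambda=\log(1/\alpha)/(1-\alpha)$. Pinsker's inequality, the $\chi^2$ bound on relative entropy, and convexity give
$$2(x-\alpha)_+^2\le\varphi(x)\le\frac{(x-\alpha)_+^2}{\alpha(1-\alpha)},\tag{1}$$
$$F_i(S)\le\lambda\,D_i(S)_+ .\tag{2}$$
Convexity also shows that $\varphi(x)/x$ is nondecreasing, and that $F_i(S\cup S')\le F_i(S)+F_i(S')$ for disjoint $S,S'$.

**Complexity assumptions.** An algorithm is *FPT* if it runs in time $f(k)\,\mathrm{poly}(n,N)$ with $f$ computable. Approximation ratios are also assumed to be computable. Besides FPT $\ne$ W[1], we use the following hypothesis of Manurangsi, Rubinstein, and Schramm (2021).

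**Strongish Planted Clique Hypothesis (SPCH).** *There is a $\delta\in(0,1/2)$ for which no randomized algorithm running in time $\nu^{o(\log\nu)}$ distinguishes, with probability at least $2/3$ in each case, the random graph $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^\delta\rceil$ random vertices.*

We also use three published results.

**Fact 1** (Alon, Yuster, and Zwick 1995; Cadena, Chen, and Vullikanti 2017). *Given node weights, the procedure* MAXWT *finds a heaviest connected set of each size $j\le k$ in time $2^{O(k)}\mathrm{poly}(n)$. It can be made deterministic.*

**Fact 2** (Liu et al. 2025; conjectured by Guruswami, Ren, and Sandeep 2024). *Assume* FPT $\neq$ W[1] *and fix $r>1$. Given a binary constraint satisfaction instance with $M$ variables, no algorithm that is FPT in $M$ distinguishes these two cases:*

- *The instance is satisfiable.*
- *Whenever the variables are given lists of values such that each constraint is satisfied by some pair from its two lists, the lists have total size greater than $rM$.*

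**Fact 3** (Naor and Naor 1993). *In time $\mathrm{poly}(m,2^s,1/\eta)$ one can list a multiset of $m$-bit strings in which each pattern on any $s'\le s$ positions has frequency within $\eta$ of $2^{-s'}$.*

## 3 Problem Formulation and Results

Call a nonempty set *feasible* if it is connected and has at most $k$ nodes.

**Problem 1** (Cadena et al. 2018, with the size bound used by their algorithm). *Find a feasible set maximizing $\bar F(S)=\frac1N\sum_iF_i(S)$.*

Let OPT be the maximum. An algorithm has ratio $g$ if it returns a feasible set of score at least $\mathrm{OPT}/g$. The *rate* of $S$ is $\mu(S)=\sum_iW_i(S)/(N|S|)$. AGGREGATESAA computes a connected set of largest rate for each size $j\le k$ and returns the candidate with the best score. For $1<c\le1/\alpha$, the factor in its published guarantee is
$$R=R(c)=\frac{c\alpha\log(1/\alpha)}{\varphi(c\alpha)}.$$
By (1), $R=\Theta((c-1)^{-2})$. We set $R(1)=\infty$.

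An instance is *$c$-elevated* if, for every size that a feasible set can have, some feasible set of that size has rate at least $c\alpha$. It is *uniformly $c$-elevated* if every single node has rate at least $c\alpha$.

**Theorem 1.**

(a) AGGREGATESAA *has ratio at most $k$ on all instances, and at most $R$ on $c$-elevated instances.*

(b) *The FPT algorithm* CONDITIONALSAA *of Section 5 has ratio $O(\sqrt{\min(k,R)})$ whenever some optimal set has rate at least $c\alpha$, where $c\geq 1$. In particular, this holds on uniformly $c$-elevated instances.*

**Theorem 2.** *Fix a rational $\alpha\in(0,1)$ and $\epsilon>0$. Choose a row of the table, with a quantity $\Lambda$ from that row, and restrict $G$ to be series–parallel. In the last two rows, $c$ is part of the input.*

| Instances | $\Lambda$ |
|---|---|
| all | $k$ |
| $c$-elevated | $R$ |
| uniformly $c$-elevated | $\sqrt k$ or $\sqrt R$ |

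(a) *If* FPT $\ne$ W[1], *no deterministic FPT algorithm has ratio $O(\Lambda^{1-\epsilon})$.*

(b) *Under SPCH, no randomized FPT algorithm has ratio $o(\Lambda)$.*

The hard instances in the last two rows have $c-1=\Theta(k^{-1/2})$. We make no claim of optimality for a fixed $c>1$.

## 4 Motivation and Challenges

The published guarantee assumes only that the *returned* set has rate at least $c\alpha$. Its proof, however, compares that set only with sets of the same size. The next example shows that the difference matters.

**Observation 1.** *For $\alpha=1/2$, $N=2$ and every $k\geq 2$, there is a uniformly $1$-elevated instance on which* AGGREGATESAA *has ratio at least $k/2$, although the set it returns has rate at least $3/4$ and $R(3/2)<4$.*

*Proof:* Take a path $v_1,\dots,v_{2k}$. Node $v_1$ is significant in both replicates. For $2\le j\le k$, node $v_j$ is significant only in replicate 1 if $j$ is even, and only in replicate 2 if $j$ is odd. The last $k$ nodes are significant only in replicate 1, so together they score $(k/2)\log2$.

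The unique candidate of size $j$ is $\{v_1,\dots,v_j\}$. Its two surpluses are nonnegative and sum to 1. By (2) it scores at most $\log 2$, and strict convexity of $\varphi$ on $[\alpha,1]$ gives equality exactly when $j\le2$. Those two candidates have rates $1$ and $3/4$. ■

**Why a gap near $k$ is hard to create.** A single node is already a $k$-approximation. In a hard instance, therefore, the optimal cluster must be anomalous nearly as often as its individual nodes are significant. The usual encoding of a clique or dense subgraph problem has one replicate per edge, and there this relative frequency can be polynomially small in $n$. For a linear gap, the hidden cluster must stand out with constant relative frequency, while in the negative case every cluster of every size has bounded score.

## 5 Proposed Method

**Algorithm 1:** CONDITIONALSAA$(G,\{w_i\},k)$

1. Let $\mathcal C$ consist of all single nodes.
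2. For each $v\in V$, run MAXWT with weights $u\mapsto\sum_iw_i(v)w_i(u)$, and add the resulting sets to $\mathcal C$.
3. Return the set in $\mathcal C$ with the largest $\bar F$.

**Intuition behind the algorithm.** If a cluster fluctuates as a whole, then the significance of one of its nodes predicts the significance of the others. We guess that node and aggregate only the replicates in which it is significant.

*Proof of Theorem 1:* Let $S^*$ be an optimal set and let $j=|S^*|$.

(a) Let $\mu_j$ be the largest rate of a connected set of size $j$. Since $\varphi(x)\le x\log(1/\alpha)$, we have $\mathrm{OPT}\le j\mu_j\log(1/\alpha)$. The candidate of size 1 scores $\mu_1\log(1/\alpha)$, and $\mu_1\ge\mu_j$. This gives ratio $k$. By Jensen's inequality, the candidate of size $j$ scores at least $j\varphi(\mu_j)$. If $\mu_j\ge c\alpha$, this is at least $j\mu_j\varphi(c\alpha)/(c\alpha)\ge\mathrm{OPT}/R$.

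(b) Take $S^*$ with $\mu(S^*)\ge c\alpha$, and let $\mathbb E$ denote the average over replicates. Put
$$\gamma=(c-1)\alpha,\qquad x_i=W_i(S^*)/j-\alpha,\qquad \xi=\mathbb E\,x_i^2 .$$
By (1), $\mathrm{OPT}=O(j\xi)$. Moreover,
$$\frac1j\sum_{v\in S^*}\mathbb E[w_i(v)x_i]=\mathbb E[(\alpha+x_i)x_i]\ge\alpha\gamma+\xi .$$
Fix $v\in S^*$ with $\mathbb E[w_i(v)x_i]\ge\alpha\gamma+\xi$. Let $S$ be the candidate of size $j$ computed for $v$, and put $y_i=W_i(S)/j-\alpha$. By the choice of weights,
$$\mathbb E\,(y_i)_+\ge\mathbb E[w_i(v)y_i]\ge\mathbb E[w_i(v)x_i]\ge\alpha\gamma+\xi .$$
Hence (1) gives $\bar F(S)\ge2j(\alpha\gamma+\xi)^2$.

This is at least $8j\alpha\gamma\xi$, so the ratio is $O(1/\gamma)=O(\sqrt R)$. It is also at least $2j\xi^2$, while some single node scores at least $\alpha\log(1/\alpha)$. The output scores at least the geometric mean of these last two bounds, which is $\Omega(\xi\sqrt j)$. So the ratio is also $O(\sqrt k)$. ■

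## 6 Lower Bounds

### 6.1 A graph that forces one choice per layer

Both reductions use the following series–parallel graph, which we call a *chain*. It has integer parameters $K,T\ge1$. Let $h=\lceil1/\alpha\rceil$.

- There are $KT+1$ disjoint paths, called *spines*, arranged in a row.
- Between each two consecutive spines lies a *layer*, which is a nonempty collection of *routes*. A route is a path of $2h+1$ new nodes joining the last node of one spine to the first node of the next. Its middle node is its *probe*.
- The layers are grouped into $K$ *blocks* of $T$ consecutive layers. A block also includes the spine preceding each of its layers.
- The first spine of each block has $p$ nodes, of which $p_1$ are significant in every replicate. All other spines are single nodes.
- Apart from the probes and these $p_1$ nodes per block, no node is ever significant.

A path through one block has $L=p+T-1+T(2h+1)$ nodes. If all its probes are significant, its surplus is $\sigma=p_1+T-\alpha L$. We choose $p,p_1$, depending only on $T$ and $\alpha$, so that
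$$0<\sigma\le1/2 .$$
To do so, start from $p=1$ and $p_1=0$, where $\sigma<0$. Add significant nodes until $\sigma>0$, at which point $\sigma\le1-\alpha$. If $\sigma>1/2$, then $\alpha<1/2$, and adding nonsignificant nodes lowers $\sigma$ in steps of $\alpha$ into $(0,1/2]$.

Set $k=KL$. A *full path* runs through all $K$ blocks, using one route in each layer. It is feasible, and its surplus is $K\sigma$ minus the number of its nonsignificant probes.

The padding ensures that a second route in a layer never increases the surplus.

**Lemma 1.** *For every connected set $S$ in a chain, there are $s\ge0$ distinct blocks, and one chosen route in each of their layers, such that in every replicate*
$$F_i(S)\le\lambda\bigl(2L+(A_i-s/2)_+\bigr).$$
*Here $A_i$ counts those of the $s$ blocks in which all $T$ chosen probes are significant.*

*Proof:* If $S$ lies inside one route, then $D_i(S)\le1$ and we take $s=0$. Otherwise $S$ meets a consecutive run of spines. For each layer between two of these spines, $S$ contains a path across the layer, and we choose the route that this path uses.

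Consider any route that was not chosen. If $S$ contains its probe, then $S$ also contains $h$ further nodes of that route, which connect the probe to a spine. Since $\alpha h\ge1$, the part of $S$ in this route has nonpositive surplus. The same is clearly true if $S$ omits the probe.

Delete all these parts. What remains is a subpath of a path through the whole chain. It consists of paths through $s$ complete blocks and at most $2L$ other nodes. A complete block has surplus $\sigma\le1/2$ if all its chosen probes are significant, and at most $\sigma-1\le-1/2$ otherwise. Thus $D_i(S)\le2L+A_i-s/2$, and (2) applies. ■

### 6.2 A nearly linear gap from FPT ≠ W[1]

**Intuition behind the construction.** Each replicate marks variable–value pairs at random. A satisfying assignment needs only $M$ pairs to be marked. In the negative case, every way of crossing a block needs at least $rM$.

**Lemma 2.** *Assume* FPT $\ne$ W[1] *and fix $\epsilon\in(0,1/2)$. No deterministic FPT algorithm distinguishes $\mathrm{OPT}\ge k^{1-\epsilon}$ from $\mathrm{OPT}\le k^\epsilon$ on chains.*

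*Proof:* Let $r=\lceil2/\epsilon\rceil$, and take an instance from Fact 2 with $r+1$ in place of $r$. Intersecting constraints on the same pair of variables preserves both cases. So we may assume that there are $T$ constraints, where $1\le T\le M^2$, and that each has a satisfying pair.

Let $K=2^{trM}$, with $t$ chosen below. In every block, give the $\tau$-th layer one route for each satisfying pair of the $\tau$-th constraint.

Allot $t$ bits to each variable–value pair, and call the pair *marked* if these bits are all zero. The replicates are the strings of Fact 3, with $s=trM$ and $\eta=1/(2K)$. A probe is significant when both variable–value pairs of its route are marked.

Suppose there is a satisfying assignment, and take the full path that follows it in every block. Its $M$ pairs are all marked in a fraction at least $K^{-1/r}-\eta\ge k^{-1/r}/2$ of the replicates. In those replicates the path has surplus $K\sigma$. Therefore
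$$\mathrm{OPT}\ge\tfrac12k^{1-1/r}\varphi(\alpha+\sigma/L).$$

In the negative case, choose any one route per layer of a block. The values used form lists that satisfy every constraint. After adding one value for each unconstrained variable, the lists have total size greater than $(r+1)M$. So the chosen routes involve at least $rM$ distinct pairs, and their probes are all significant with frequency at most $1/K+\eta\le2/K$. The average of $A_i$ in Lemma 1 is then at most 2, and
$$\mathrm{OPT}\le\lambda(2L+2).$$

Neither $L$ nor $\sigma$ depends on $t$. We can thus compute $t$ from $M$ and $T$ so that the first bound is at least $k^{1-\epsilon}$ and the second is at most $k^\epsilon$. Then $k$ is bounded by a computable function of $M$, and the reduction takes FPT time. ■

### 6.3 A linear gap from planted clique

**Intuition behind the construction.** In Lemma 2, the good replicates become rarer as $k$ grows. To keep their frequency constant, we give each route a unit vector and make its probe significant when a random projection shrinks that vector.

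If the vectors of a path lie in one spherical cap, a projection that nearly annihilates the center of the cap shrinks most of them. This event has constant probability. If no slightly larger cap contains many of the vectors, shrinking half of $s$ vectors requires about $\log s$ separate coincidences. This has probability $O(1/s)$, which cancels the score of order $s$ that the path would earn.

**Lemma 3 (Gaussian test).** *Let $0<b<a<1$, $r\ge1$ and $\eta>0$. There are positive constants $m,\theta,q,C_1$, depending only on these four numbers, with the following properties in every dimension $\nu$. Let $\Gamma$ be an $m\times\nu$ matrix of independent standard Gaussians, and say that a unit vector $X$ passes if $\|\Gamma X\|\le\theta\sqrt m$.*

(i) *For each unit vector $z$, the event $\|\Gamma z\|\le1$ has probability $q$. Given this event, any unit vector $X$ with $\langle X,z\rangle\ge a$ passes with probability at least $1-\eta$.*

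(ii) *Let $X_1,\dots,X_s$ be unit vectors such that each unit vector $z$ satisfies $\langle X_j,z\rangle\ge b$ for fewer than $r$ indices $j$. Then the probability that at least $s/2$ of them pass is at most $C_1/s$.*

*Proof:* Put $\tau=(a-b)/2$, $b'=b+\tau$, $B=1+2/\tau$ and $C_1=4rB$. Choose $\theta$ with $\sqrt{1-a^2}<\theta<\sqrt{1-b'^2}$. Let $g$ be a standard Gaussian vector in $\mathbb R^m$. By Chebyshev's inequality for $\|g\|^2$, we can choose $m$ so that
$$\Pr\bigl[1+\sqrt{1-a^2}\,\|g\|\le\theta\sqrt m\bigr]\ge1-\eta,\tag{3}$$
$$\Pr\bigl[\sqrt{1-b'^2}\,\|g\|\le\theta\sqrt m\bigr]\le\frac1{4B}.\tag{4}$$
Let $q=\Pr[\|g\|\le1]$.

(i) Write $X=\langle X,z\rangle z+y$, where $y\perp z$ and $\|y\|\le\sqrt{1-a^2}$. The vector $\Gamma y$ is independent of $\Gamma z$ and is distributed as $\|y\|g$. The claim follows from (3) and the triangle inequality.

(ii) The claim is trivial if $s<4r$. Otherwise, let $u\ge0$ be the largest integer with $rB^u\le s/4$.

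Call an index $j$ *close* to a subspace $U$ if the projection of $X_j$ onto $U$ has length at least $b'$. If $\dim U\le u$, the unit sphere of $U$ has a $\tau$-net of size at most $B^u$. Each close index satisfies $\langle X_j,z\rangle\ge b'-\tau=b$ for some net point $z$. So at most $rB^u\le s/4$ indices are close to $U$.

Call a sequence $(j_1,\dots,j_u)$ *spread* if no term is close to the span of the vectors preceding it. Fix a spread sequence and one of its vectors $X$, and let $U$ be the span of the preceding vectors. Condition on the restriction of $\Gamma$ to $U$, which determines whether those vectors pass. Then $\Gamma X$ is distributed as a fixed vector plus $\|y\|g$, where $y$ is the component of $X$ orthogonal to $U$. We have $\|y\|\ge\sqrt{1-b'^2}$.

Among balls of a given radius, the centered one has the largest Gaussian measure (Anderson 1955). By (4), $X$ therefore passes with conditional probability at most $1/(4B)$. The whole sequence passes with probability at most $(4B)^{-u}$.

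Let $Z$ count the spread sequences whose vectors all pass, so that $\mathbb EZ\le s^u(4B)^{-u}$. If at least $s/2$ vectors pass, we can build such a sequence term by term with at least $s/4$ choices each time. In that case $Z\ge(s/4)^u$. By Markov's inequality, this has probability at most $B^{-u}<4rB/s$. ■

We next obtain the vectors from a graph $H$ on $\nu$ vertices. Suppose that its vertices are partitioned into $M$ nonempty parts. A *transversal* contains one vertex from each part. Call the partitioned graph *sparse* if, in every transversal, at least a quarter of the pairs are nonadjacent.

Fix an integer $\ell\ge2$ and put $\rho=1/\ell$. Assume that $M\ge5$ is a multiple of $\ell^K$, and index the parts by $[\ell]^K\times[M/\ell^K]$. For $j\le K$, let $I_j$ be the set of the $\rho M$ parts whose $j$-th coordinate is 1. Consider the cliques of $H$ that consist of one vertex from each part in $I_j$. Let $\mathcal X_j\subset\mathbb R^\nu$ be the set of their indicator vectors, scaled to unit length.

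**Lemma 4.** *There are $0<b<a<1$ and $r$, depending only on $\ell$, such that:*

(i) *If some transversal is a clique, there are a unit vector $z$ and vectors $X_j\in\mathcal X_j$ with $\langle X_j,z\rangle=a$ for all $j\le K$.*

(ii) *If the graph is sparse, then for each unit vector $z$, fewer than $r$ of the sets $\mathcal X_j$ contain a vector $X$ with $\langle X,z\rangle\ge b$.*

*Proof:* Put
$$\kappa=\rho^2/40,\qquad r=2/\kappa^2,\qquad a^2=\rho,\qquad b^2=\rho-\frac{\kappa^2}{4\rho}.$$
For (i), take the normalized indicator vectors of the clique and of its restrictions to the sets $I_j$.

For (ii), suppose that $|J|=r$ and that $X_j\in\mathcal X_j$ satisfies $\langle X_j,z\rangle\ge b$ for each $j\in J$. Let $Y=\sqrt{\rho M}\sum_{j\in J}X_j$, so that $Y(v)$ counts the chosen cliques containing $v$. Then
$$\|Y\|^2\ge\langle Y,z\rangle^2\ge\rho Mr^2b^2=Mr^2(\rho^2-\kappa^2/4).\tag{5}$$

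For a part $x$, let $\pi(x)$ be a vertex of $x$ maximizing $Y$. Let $d(x)$ count the $j\in J$ with $x\in I_j$, and put $e(x)=d(x)-Y(\pi(x))$. The contribution of $x$ to $\|Y\|^2$ is at most $d(x)(d(x)-e(x))\le d(x)^2-e(x)^2$.

Let $x,x'$ be independent, uniformly random parts, and let $d(x,x')$ count the $j\in J$ with $x,x'\in I_j$. Then $d(x)\sim\mathrm{Bin}(r,\rho)$ and $d(x,x')\sim\mathrm{Bin}(r,\rho^2)$. By Chebyshev's inequality,
$$\Pr[d(x,x')<\rho^2r/2]\le\frac4{\rho^2r}\le\frac1{10}.$$
By sparsity, $\pi(x)$ and $\pi(x')$ are distinct and nonadjacent with probability at least $(1-1/M)/4\ge1/5$. In that event no clique contains both, so $e(x)+e(x')\ge d(x,x')$. It follows that $2\,\mathbb Ee(x)\ge\frac1{10}\cdot\frac{\rho^2r}2$, that is, $\mathbb Ee(x)\ge\kappa r$. Hence
$$\|Y\|^2\le M\bigl(\rho^2r^2+r-\kappa^2r^2\bigr)=Mr^2(\rho^2-\kappa^2/2),$$
which contradicts (5). ■

**Lemma 5.** *Fix $\delta\in(0,1/2)$. For each $\ell\ge2$ there is a constant $C$ such that the following holds for all $K\ge K_0(\ell)$ and $\nu\ge\nu_0(\ell,K)$. A randomized reduction maps a $\nu$-vertex graph $H$ to an instance on a chain with $T=1$ and $k=KL$. With probability at least $0.9$,*

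- *$\mathrm{OPT}\ge k/C$ if $H$ is drawn with a planted clique of size $\lceil\nu^\delta\rceil$;*
- *$\mathrm{OPT}\le C$ if $H$ is drawn from $G(\nu,1/2)$.*

*The reduction takes time $\nu^{O((\log\nu)/\ell)}$, where the hidden constant is independent of $\ell$ and $K$. The numbers $C$, $K_0$ and $\nu_0$ are computable.*

*Proof:* Let $M$ be the least multiple of $\ell^K$ that is at least $32\log\nu$. For large $\nu$, we have $M\le33\log\nu$. Split the vertices into $M$ nearly equal parts.

A planted clique misses some part with probability at most $M\exp(-\nu^\delta/(2M))=o(1)$. By Hoeffding's inequality and a union bound, $G(\nu,1/2)$ fails to be sparse with probability at most $\nu^M\exp(-M(M-1)/16)=o(1)$. So we may assume that the relevant case of Lemma 4 holds.

Enumerate the sets $\mathcal X_j$, each of size at most $\nu^{M/\ell}$, and give layer $j$ one route for each vector in $\mathcal X_j$. If some $\mathcal X_j$ is empty, no transversal is a clique. We then output a chain whose probes are never significant, which has $\mathrm{OPT}\le 2\lambda L$ by Lemma 1.

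Apply Lemma 3 with the $a,b,r$ of Lemma 4 and with $\eta=\sigma/2$. To generate a replicate, draw a fresh $\Gamma$ and make a probe significant exactly when its vector passes.

In the planted case, take the full path $S$ given by Lemma 4(i). Conditioned on $\|\Gamma z\|\le1$, its expected surplus is at least $K(\sigma-\eta)=K\sigma/2$. Jensen's inequality gives
$$\mathbb EF_i(S)\ge q\,k\,\varphi\bigl(\alpha+\sigma/(2L)\bigr).$$

In the sparse case, take any connected set $S$ and apply Lemma 1. The $s$ chosen routes lie in distinct layers, so by Lemma 4(ii) their vectors satisfy the hypothesis of Lemma 3(ii). Thus
$$\mathbb EF_i(S)\le\lambda\Bigl(2L+\frac s2\Pr[A_i\ge s/2]\Bigr)\le\lambda(2L+C_1/2).$$

Each feasible set has $0\le F_i\le k\log(1/\alpha)$, and there are at most $(n+1)^k$ such sets. Draw $N=O(k^3\log n)$ independent replicates. By Hoeffding's inequality, with probability at least $0.99$ every $\bar F(S)$ is within 1 of its expectation. None of $q,\sigma,L,C_1$ depends on $K$ or $\nu$, which gives the constant $C$.

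Finally, each $\|\Gamma X\|$ has a bounded density. Computing these norms to accuracy $1/\mathrm{poly}(nN)$ therefore reproduces all the tests with probability at least $0.99$, so finite precision suffices. ■

### 6.4 Elevated instances and the proof of Theorem 2

**Lemma 6.** *Put $\beta=1/\lceil\sqrt k\rceil$, $c=1+\beta/\alpha$ and $C_0=10/(\alpha(1-\alpha))$, and suppose $\alpha+3\beta\le1$. Then $R(c)=\Theta(k)$. An instance on a chain can be converted in deterministic polynomial time into either of the following series–parallel instances, with the same $k$:*

(i) *a $c$-elevated instance with optimum in $[\mathrm{OPT},\mathrm{OPT}+C_0]$;*

(ii) *a uniformly $c$-elevated instance with optimum in $[\beta\,\mathrm{OPT},\beta\,\mathrm{OPT}+C_0]$.*

*Proof:* The estimate of $R$ follows from (1). We first define *background replicates* on any set of at most $n$ nodes. Choose a prime $Q\in[n,2n]$, and label the nodes by distinct residues $v$ modulo $Q$. For each $(y,y')\in\mathbb Z_Q^2$, form a replicate in which $v$ is significant when
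$$(yv+y')\bmod Q<\lceil(\alpha+2\beta)Q\rceil .$$
The weights are pairwise independent. Their common mean lies in $[\alpha+2\beta,\alpha+3\beta]$, because $Q\ge k\ge1/\beta$. By (1), a set of $s\le k$ nodes has average background score at most
$$\frac{s}{\alpha(1-\alpha)}\Bigl(\frac1{4s}+9\beta^2\Bigr)\le C_0 .$$

(i) Attach a path of $k$ new nodes to the last spine. Use every combination of an original replicate on the chain with a background replicate on the new path. The subpaths of the new path show that the instance is $c$-elevated. A feasible set meets the chain in a feasible or empty set, so subadditivity gives the bound on the optimum.

(ii) Keep the graph. By repeating replicates, let the original ones make up a fraction $\beta$ of the sample, and let background replicates on all nodes make up the rest. Each node then has rate at least $(1-\beta)(\alpha+2\beta)\ge\alpha+\beta$. The new score of each feasible $S$ lies between $\beta\bar F(S)$ and $\beta\bar F(S)+C_0$. ■

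*Proof of Theorem 2:* For the first row of the table, use the chains unchanged. For the second and third rows, apply Lemma 6(i) and Lemma 6(ii), respectively.

(a) Assume $\epsilon<1$, and use Lemma 2 with $\epsilon/10$. In each row, the optima in the two cases differ by a factor $\Omega(\Lambda^{1-2\epsilon/5})$. An algorithm with ratio $O(\Lambda^{1-\epsilon})$ separates the cases once $k$ exceeds a constant, and smaller $k$ can be handled by enumeration. This contradicts Lemma 2.

(b) Suppose an FPT algorithm has ratio $o(\Lambda)$. By repetition, we may assume that it succeeds with probability $0.9$. Fix $\ell$ and use Lemma 5. In each row, the two cases differ by a factor at least $\Lambda/C'$, where $C'$ does not depend on $K$. Choose $K=K(\ell)$ so large that the algorithm's ratio is below $\Lambda/(2C')$.

For all $\nu$ beyond a computable threshold depending on $\ell$, the factor $f(k)$ in the running time is at most $\nu$. We then detect the planted clique with probability at least $0.8$, in time $\nu^{O((\log\nu)/\ell)}$. The hidden constant is independent of $\ell$.

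On an input with $\nu$ vertices, use the largest $\ell\le\log\nu$ for which $K(\ell)$ and the threshold can be computed within $\nu$ steps and the threshold is at most $\nu$. This $\ell$ tends to infinity. The running time is thus $\nu^{o(\log\nu)}$, contradicting SPCH. ■

**Corollary 1.** *Under the same respective assumptions, the lower bounds $k^{1-\epsilon}$ and $o(k)$ hold for the sample-average Kulldorff statistic, with counts in $\{0,1\}$ and unit baselines, on series–parallel graphs with additional isolated nodes.*

*Proof:* Take the chains above with $\alpha=1/2$, and use the weights as counts. Give each node an isolated twin with the opposite count. Add further opposite pairs of isolated nodes until $n\ge k+2k^2$. The overall rate is now $1/2$ in every replicate.

Let $\psi(x)=x\log(2x)-x+\frac12$. Consider a set of $s\le k$ nodes with mean count $x$ inside and $y$ outside. Its Kulldorff score is $s\psi(x)+(n-s)\psi(y)$ if $x>1/2$, and zero otherwise. Since $0\le\psi(y)\le2(y-\frac12)^2$ and $|y-\frac12|\le k/(n-s)$, the second term lies in $[0,1]$. On $[\frac12,1]$ we have $1\le\psi''\le2$, so $\psi=\Theta(\varphi)$ there by (1). Isolated nodes score $O(1)$. The gaps of Lemmas 2 and 5 are therefore preserved up to constant factors. ■

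## 7 Related Work

The closest work is (Cadena et al. 2018), which introduced Problem 1, AGGREGATESAA and the factor $R$. The bound $R$ in Theorem 1(a) is their convexity argument, applied at the size of the optimum. Cadena, Chen, and Vullikanti (2017) proved NP-hardness and fixed parameter tractability for a single replicate. We know of no earlier published lower bound on the FPT approximation ratio of the SAA formulation.

Series–parallel graphs are a standard source of hardness for path problems with many scenarios (Kasperski and Zieliński 2009; Carlson, Makarychev, and Mosenzon 2025). Those results concern minimization over paths with prescribed endpoints, whereas a scan statistic ranges over all connected sets. Li and Deshpande (2011) give algorithms for maximizing expected utility when the weights are independent.

Lower bounds of order $k$ are known for clique and biclique (Chalermsook et al. 2017) and, under SPCH, for densest $k$-subgraph (Manurangsi, Rubinstein, and Schramm 2021). Section 4 explains why such gaps do not transfer directly. The use of overlapping partial solutions and plurality decoding in Lemma 4 follows Dinur and Manurangsi (2018) and Manurangsi (2020), although our proofs use no form of the Exponential Time Hypothesis. Gao et al. (2025) prove a related polynomial-time hardness result, under the Small Set Expansion hypothesis, for balls containing many points.

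Gaussian projections (Indyk and Motwani 1998) and net arguments are classical. What we add is their use in Lemma 3 to combine constant success probability with an $O(1/s)$ tail. The idea of guessing one node to obtain a $\sqrt k$ ratio parallels the sparse PCA algorithm of Chan, Papailiopoulos, and Rubinstein (2016).

## 8 Conclusions

At a fixed significance level and under SPCH, the ratios $k$ and $R$ of AGGREGATESAA have the best order available in FPT time. On uniformly elevated instances they can be replaced by their square roots, and by nothing of smaller order. The exponents are already optimal if FPT $\ne$ W[1].

These are worst-case statements with large constants, and they do not bear on the reported empirical performance of AGGREGATESAA. We have not determined whether $o(k)$ can be excluded from FPT $\neq$ W[1] alone, whether the bounds hold on trees or without connectivity, or whether $R$ is optimal when $c$ is fixed and $\alpha\to0$.

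## References

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *Journal of the ACM*.

Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*.

Cadena, J.; Basak, A.; Vullikanti, A.; and Deng, X. 2018. Graph scan statistics with uncertainty. In *AAAI*.

Cadena, J.; Chen, F.; and Vullikanti, A. 2017. Near-optimal and practical algorithms for graph scan statistics. In *SDM*.

Carlson, C.; Makarychev, Y.; and Mosenzon, R. 2025. Hardness of approximation for shortest path with vector costs. arXiv:2510.21058.

Chalermsook, P.; Cygan, M.; Kortsarz, G.; Laekhanukit, B.; Manurangsi, P.; Nanongkai, D.; and Trevisan, L. 2017. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*.

Chan, S. O.; Papailiopoulos, D.; and Rubinstein, A. 2016. On the approximability of sparse PCA. In *COLT*.

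Dinur, I., and Manurangsi, P. 2018. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*.

Gao, C.; Shan, L.; Srinivas, V.; and Vijayaraghavan, A. 2025. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

Guruswami, V.; Ren, X.; and Sandeep, S. 2024. Baby PIH: Parameterized inapproximability of Min CSP. In *CCC*.

Indyk, P., and Motwani, R. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*.

Kasperski, A., and Zieliński, P. 2009. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*.

Li, J., and Deshpande, A. 2011. Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*.

Liu, Y.; Chen, Y.; Li, S.; Lin, B.; and Zheng, X. 2025. On Average Baby PIH and its applications. In *STACS*.

Manurangsi, P. 2020. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In *SODA*.

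Manurangsi, P.; Rubinstein, A.; and Schramm, T. 2021. The strongish planted clique hypothesis and its consequences. In *ITCS*.

Naor, J., and Naor, M. 1993. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*.
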